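# How many holes does a robust shape need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the robust compliance in plane isotropic linear elasticity, when body forces of $L^2$ norm at most $m$ may perturb the load anywhere on the shape. The shapes are Lipschitz and lie in a wide enough box of unit height. They are clamped at the bottom and loaded on a segment of the top. Among those with at most $N$ holes (arches between two feet included), the optimal value is equivalent to $4m^2/(E\log^2\min(m,N))$ as $\min(m,N)\to\infty$, where $E$ is the Young modulus. Coming within a fixed factor $\Theta>1$ of the unconstrained optimum therefore takes $m^{1/\sqrt\Theta+o(1)}$ holes. The main step is an upper bound on the first elastic eigenvalue of any partly clamped Lipschitz plane domain, in terms of its number of holes and its reach from the support. The leading constant of this bound is sharp. No such bound holds for the Laplacian or for 3-d elasticity.

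**Keywords:** robust design, topology optimization, eigenvalue bounds, Korn inequality, hierarchical structures

## 1 Introduction

Worst-case design asks for a structure that stays stiff under a whole set of loads. For the compliance it was studied by Cherkaev and Cherkaeva [7], and by de Gournay, Allaire and Jouve [8], who characterized the worst perturbations and optimized shapes by a level set method (see [4] for a scalar problem with a Dirichlet free boundary). Two observations accompany the 3-d experiments of [8]. The robust chair has a more complex topology than the nominal one. And when large perturbations are allowed everywhere, the algorithm tends to erase the upper part of the shape. This suggests a question that does not seem to have been raised: *does robustness force a complex topology, and at what rate?* We answer it in the plane.

Let $\Omega\subset\mathbb R^2$ be clamped on $\Gamma_D\subset\partial\Omega$, and let $H^1_D(\Omega)^2$ be the space of displacements vanishing there. The material has bulk modulus $\kappa>0$ and shear modulus $\mu>0$. With $e(u)$ the strain tensor, we set

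$$\mathcal E(u)=\int_\Omega Ae(u):e(u),\qquad Ae:e=\kappa(e_{11}+e_{22})^2+\mu\big((e_{11}-e_{22})^2+4e_{12}^2\big).$$

The Young modulus is $E=4\kappa\mu/(\kappa+\mu)$. For a traction $f$ on $\Gamma\subset\partial\Omega$ and a body force $g$, the compliance and the robust compliance are

$$\mathcal C_\Omega(f,g)=\max_{u\in H^1_D(\Omega)^2}\Big[2\int_\Gamma f\cdot u+2\int_\Omega g\cdot u-\mathcal E(u)\Big],\qquad \mathcal J_m(\Omega)=\max_{\|g\|_{L^2(\Omega)}\le m}\mathcal C_\Omega(f,g).$$

This is the criterion of [8] with perturbations allowed everywhere and in all directions. For large $m$ it is governed by the first eigenvalue $\lambda_1(\Omega)=\min\mathcal E(u)/\|u\|^2_{L^2(\Omega)}$. We must therefore find how large $\lambda_1$ can be for a given topology.

For the Neumann Laplacian, upper bounds in terms of the diameter hold on convex domains [14], but not on general ones [10]. For the Dirichlet Laplacian, the number of holes enters the lower bounds of Croke, Osserman and Taylor (see [5]). In elasticity, optimal frequencies are classical within rod and beam theories [18], [12]. The closest result that we know is due to Jiang and Kauranen [11]: a bounded finitely connected plane domain satisfies Korn's inequality if and only if it is a John domain. That theorem concerns $\nabla u$ rather than $u$, and gives no rate in the number of holes.

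The results are stated in Section 2. Section 3 bounds $\lambda_1$ from above. At unit distance from the support, a shape has local area $\theta$ at most about $\exp(-4\sqrt{\lambda_1/E})$ (Section 3.1). So thin a piece bends too easily unless it meets a hole within a length of about $\sqrt\theta$ (Sections 3.2 and 3.3). Section 4 builds hierarchical lattices that saturate both estimates, and Section 5 concludes the proofs. The scalar and 3-d counterexamples are in the Appendices.

## 2 Setting and main results

### 2.1 Reduction to the first eigenvalue

**Definition 2.1**

◇ A *shape* is a bounded connected Lipschitz open set $\Omega\subset\mathbb R^2$, together with a nonempty closed set $\Gamma_D\subset\partial\Omega$ that has finitely many components, each of positive length.

◇ Its *number of holes* $N(\Omega)$ is the number of bounded components of $\mathbb R^2\setminus\Omega$, plus the number of components of $\Gamma_D$, minus one. An arch between two feet thus counts as a hole.

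◇ Fix $b>0$ and $W>1+b$. Let $D=(-W,W)\times(0,1)$ and $\Gamma=[-b,b]\times\{1\}$. Fix a nonzero $f\in L^2(\Gamma)^2$ and a volume multiplier $\eta\ge0$.

◇ A shape is *admissible* if $\Omega\subset D$, $\Gamma\subset\partial\Omega$ and $\Gamma_D=\partial\Omega\cap\{x_2=0\}$. For $N\in\mathbb N\cup\{\infty\}$, $\mathcal U_N$ is the set of admissible shapes with $N(\Omega)\le N$.

**Lemma 2.2** *Every admissible shape satisfies*

$$\mathcal C_\Omega(f,0)+\frac{m^2}{\lambda_1}\le\mathcal J_m(\Omega)\le\Big(\mathcal C_\Omega(f,0)^{1/2}+\frac m{\sqrt{\lambda_1}}\Big)^2.$$

**Proof** The compliance is a nonnegative quadratic form in $(f,g)$, and the maximum of $\mathcal C_\Omega(0,g)$ over $\|g\|\le m$ is $m^2/\lambda_1$. Averaging over $\pm g$ gives the first inequality. The second is the triangle inequality. □

### 2.2 Statement of the results

**Theorem 2.3 (First eigenvalue)**

*(i) For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $A$, such that every shape satisfies*

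$$L\sqrt{\lambda_1(\Omega)}\le(1+\varepsilon)\frac{\sqrt E}2\log\big(N(\Omega)+1\big)+C_\varepsilon,\qquad L=\max_{x\in\overline\Omega}\operatorname{dist}(x,\Gamma_D).$$

*(ii) The leading constant is sharp: $\sup_{\Omega\in\mathcal U_N}\lambda_1(\Omega)\sim\frac E4\log^2N$ as $N\to\infty$.*

Part (i) involves neither the area nor the Lipschitz constant of $\Omega$. In particular, $L^2\lambda_1$ is bounded over all simply connected shapes clamped along one arc.

**Theorem 2.4 (Robust compliance)** *As $\min(m,N)\to\infty$, the value $N=\infty$ being allowed,*

$$\inf_{\Omega\in\mathcal U_N}\big(\mathcal J_m(\Omega)+\eta|\Omega|\big)\sim\frac{4m^2}{E\log^2\min(m,N)}.$$

**Corollary 2.5** *Fix $\Theta>1$. Let $N_\Theta(m)$ be the least number of holes of an admissible shape for which $\mathcal J_m(\Omega)+\eta|\Omega|$ is at most $\Theta$ times its infimum over $\mathcal U_\infty$. Then $\log N_\Theta(m)/\log m\to1/\sqrt\Theta$ as $m\to\infty$.*

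Below, $c$ and $C$ are positive constants that depend at most on $A$ and, from Section 4 on, on $D$, $\Gamma$ and $f$. A rigid motion is a field $R(x)=R(0)+\omega x^\perp$, and $\omega$ is its rotation.

## 3 Upper bound on the first eigenvalue

### 3.1 A stiff shape is thin far from its support

**Proposition 3.1** *Let $0<\varepsilon<1/10$. For every shape and every $x_0$ with $\operatorname{dist}(x_0,\Gamma_D)\ge1$,*

$$|\Omega\cap B(x_0,\varepsilon)|\le C_\varepsilon\exp\big(-4(1-8\varepsilon)\sqrt{\lambda_1/E}\big).$$

We use exponential test functions, as in Agmon [1] and Brooks [6]. The sharp rate comes from a corrector of Hashin–Shtrikman type [9].

**Proof** Choose the origin so that $|x_0|=2\varepsilon$. Write $B_s=B(0,s)$ and $M(s)=\int_{\Omega\cap B_s}|x|^2$. We may assume that $\lambda_1$ is large in terms of $\varepsilon$.

*Step 1.* Suppose that $k>0$ and that

$$k^2\int_\Omega|x|^2\phi(|x|)^2\le\int_\Omega|x|^2\phi'(|x|)^2\tag{1}$$

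for all Lipschitz $\phi$ vanishing on $[s,\infty)$. We claim that, for $\rho\le s$,

$$M(\rho)\le e^{2-2k(s-\rho)}M(s).\tag{2}$$

This is clear if $\rho\ge s-1/k$. Otherwise take $\phi(t)=e^{k(s-\max(t,\rho))-1}$ for $t\le s-1/k$, and $\phi(t)=k(s-t)_+$ beyond. The contributions of $\rho<|x|<s-1/k$ to the two sides of (1) cancel, and what remains gives (2).

*Step 2.* Identify $\mathbb R^2$ with $\mathbb C$, so that

$$Ae(u):e(u)=4\kappa(\operatorname{Re}\partial u)^2+4\mu|\bar\partial u|^2 .$$

The twist $u_0=\phi(|x|)x^\perp$ satisfies $\operatorname{Re}\partial u_0=0$ and $|\bar\partial u_0|=|x||\phi'|/2$. Testing $\lambda_1$ with it gives (1) with $s=1-2\varepsilon$ and $k=\sqrt{\lambda_1/\mu}$.

Put $\Omega'=\Omega\cap B_{1-3\varepsilon}$. The centred disc minimizes the moment of inertia at given area, so (2) yields

$$|\Omega'|^2\le2\pi M(1-3\varepsilon)\le Ce^{-2\varepsilon\sqrt{\lambda_1/\mu}}.\tag{3}$$

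*Step 3.* Now let $\phi$ vanish on $[1-4\varepsilon,\infty)$. Put $\xi=1_\Omega\bar\partial u_0$, and let $w=\frac1{\pi z}*\xi$ be its Cauchy transform. Then $\bar\partial w=\xi$ and $\|\partial w\|_{L^2(\mathbb C)}=\|\xi\|_{L^2}$ (see [3, Chapter 4]). Since $\int_{\Omega'}|z-z'|^{-1}dz'\le2\sqrt{\pi|\Omega'|}$ for all $z$, Schur's test gives

$$\|w\|_{L^2(\Omega')}\le C|\Omega'|^{1/2}\|\xi\|_{L^2}.$$

With $\alpha=\mu/(\kappa+\mu)$ we have

$$\mathcal E(u_0-\alpha w)\le\big(4\kappa\alpha^2+4\mu(1-\alpha)^2\big)\|\xi\|_{L^2}^2=E\|\xi\|_{L^2}^2 .$$

Let $0\le\zeta\le1$ equal $1$ on $B_{1-4\varepsilon}$ and $0$ outside $B_{1-3\varepsilon}$, with $|\nabla\zeta|\le1/\varepsilon$. Testing $\lambda_1$ with $\zeta(u_0-\alpha w)=u_0-\alpha\zeta w$ gives

$$\sqrt{\lambda_1}\,\|u_0\|_{L^2(\Omega)}\le\Big(\sqrt E+C\big(\varepsilon^{-1}+\sqrt{\lambda_1}\big)|\Omega'|^{1/2}\Big)\|\xi\|_{L^2}.$$

By (3), the bracket is at most $\sqrt E/(1-\varepsilon)$ for large $\lambda_1$. Hence (1) holds with $s=1-4\varepsilon$ and $k=2(1-\varepsilon)\sqrt{\lambda_1/E}$. We conclude by (2), because $|\Omega\cap B(x_0,\varepsilon)|\le\varepsilon^{-2}M(3\varepsilon)$. □

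### 3.2 A thin piece without holes bends

A straight bar of thickness $h$ and length $r$ has a bending mode whose Rayleigh quotient is of order $h^2/r^4$. We extend this fact to arbitrary geometry. Test fields with a single hinge appear in [11]. To reach the right exponent we spread the rotation over a continuum of hinges.

**Lemma 3.2** *Let $B^0$ be an open disc of radius $r_0$ centred in $\Omega$. Assume that it contains neither $\Omega$ nor a component of $\mathbb R^2\setminus\Omega$. Then there are a disc $B(y,r)\subset B^0$, a component $Q$ of $\Omega\cap B(y,r)$ and a non-rigid field $v\in W^{1,\infty}(Q)^2$, with $e(v)=0$ outside $\overline B(y,r/2)$, such that*

$$\int_Q|e(v)|^2\le C\frac{|\Omega\cap B^0|^2}{r_0^6}\int_Q|v-R|^2\quad\text{for every rigid motion }R.\tag{4}$$

**Proof** *Step 1: choice of the disc.* For $y\in\Omega$ and $B(y,r)\subset B^0$, let $Q(y,r)$ be the component of $\Omega\cap B(y,r)$ containing $y$. It has points at every distance less than $r$ from $y$, since $\Omega$ is connected. It is also simply connected. Indeed, a Jordan curve in it that enclosed a point of $\mathbb R^2\setminus\Omega$ would enclose a whole component of that set.

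By the cone property, the infimum of $|Q(y,r)|/r^3$ over these discs is positive. Choose $(y,r)$ attaining it within a factor $2$, and put $Q=Q(y,r)$. Then

$$\frac{|Q|}{r^3}\le2\frac{|\Omega\cap B^0|}{r_0^3},\qquad |Q(y',r')|\ge\frac12\Big(\frac{r'}r\Big)^3|Q|\quad\text{if }y'\in Q,\ B(y',r')\subset B(y,r).\tag{5}$$

*Step 2: the hinges.* Pick $y^*\in Q$ with $|y^*-y|=3r/4$. For $r/4<t<r/2$, let $O_t$ be the component of $Q\setminus\overline{Q(y,t)}$ containing $y^*$, and let $c_t$ be its boundary in $Q$. Then $c_t\subset\partial B(y,t)$.

The sets $\overline{O_t}\cap Q$ and $Q\setminus O_t$ are connected, closed in $Q$, and cover $Q$. As $Q$ is homeomorphic to the plane, their intersection $c_t$ is connected (unicoherence, see [15]). So $c_t$ is an arc of the circle.

Fix a path from $y$ to $y^*$ in $Q$, and let $z_t\in c_t$ be its last point outside $O_t$. The sets $O_t$ decrease with $t$, so $O_t$ and $z_t$ depend measurably on $t$.

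Let $h=8|Q|/r$, and let $I$ be the set of $t\in(r/4,r/2)$ for which $Q\cap\partial B(y,t)$ has length at most $h$. Then $|I|\ge r/8$, and $\operatorname{diam}c_t\le h$ for $t\in I$. Define

$$v(x)=\frac1{|I|}\int_I1_{O_t}(x)\,(x-z_t)^\perp\,dt .$$

The integrand is locally rigid off $c_t$, with rotation $0$ or $1$, and its jump across $c_t$ is at most $h$. The length measures of the circles $\partial B(y,t)$ integrate in $t$ to Lebesgue measure. Hence $v\in W^{1,\infty}(Q)^2$, the strain $e(v)$ vanishes outside $\overline B(y,r/2)$, and $|e(v)|\le h/|I|$. Thus

$$\int_Q|e(v)|^2\le C|Q|^3/r^4.\tag{6}$$

*Step 3: distance to rigid motions.* The field $v$ vanishes on $Q(y,r/4)$ and is rigid with rotation $1$ on $Q(y^*,r/4)$. Given $R$, on one of these two sets, say $Q(y',r/4)$, the field $v-R$ is rigid with rotation of modulus at least $1/2$.

Take $y''$ in this set with $|y''-y'|=r/8$. The subsets $Q(y',r/32)$ and $Q(y'',r/32)$ are at least $r/16$ apart, so $|v-R|\ge r/64$ throughout one of them. By (5), $\int_Q|v-R|^2\ge c\,r^2|Q|$. Together with (6) and (5), this proves (4). □

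### 3.3 Counting the bending modes

The local modes need not fit together into a displacement of $\Omega$. However, each hole imposes only three constraints, so we can count as Maxwell did for frames [16].

**Proposition 3.3** *Let $\Omega$ be a shape, $x_0\in\overline\Omega$ and $0<\rho\le\operatorname{dist}(x_0,\Gamma_D)$. Then*

$$\lambda_1(\Omega)\le C\,\big(N(\Omega)+1\big)^4\,\frac{|\Omega\cap B(x_0,\rho)|^2}{\rho^6}.$$

**Proof** Write $N=N(\Omega)$, $V=|\Omega\cap B(x_0,\rho)|$ and $n=8N+2$. By connectedness, $B(x_0,\rho)$ contains $n$ disjoint discs of radius $\rho/(2n)$ centred in $\Omega$. At most $N$ of them contain a component of $\mathbb R^2\setminus\Omega$. At most $n/2$ of them meet $\Omega$ in an area larger than $2V/n$. Apply Lemma 3.2 to $3N+1$ of the others. We obtain disjoint sets $Q_k$ and fields $v_k$ satisfying (4) with the constant $Cn^4V^2/\rho^6$.

For $(\alpha_k)\in\mathbb R^{3N+1}$, consider the bounded tensor field $\sum_k\alpha_k1_{Q_k}e(v_k)$. Near each point of $\Omega$ it is the strain of a displacement, which is unique up to a rigid motion. Continuing this displacement around a bounded component of $\mathbb R^2\setminus\Omega$ changes it by a rigid motion that is linear in $(\alpha_k)$. So, under three linear conditions per component, the tensor field equals $e(u)$ for a single-valued $u$. On a Lipschitz domain, a distribution with strain in $L^2$ belongs to $H^1$ (see [2]), so $u\in H^1(\Omega)^2$.

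The strain vanishes near $\Gamma_D$, so the trace of $u$ on each component of $\Gamma_D$ is a rigid motion. Subtract the first of these from $u$, and cancel each of the others by three more conditions. There are $3N$ conditions in all, and so they have a nonzero solution.

The resulting $u\in H^1_D(\Omega)^2$ is nonzero. It equals $\alpha_kv_k$ plus a rigid motion on each $Q_k$, and has no strain elsewhere. Summing (4) over $k$ gives $\mathcal E(u)\le Cn^4V^2\rho^{-6}\|u\|^2_{L^2(\Omega)}$. □

## 4 Nearly optimal shapes

Our shapes are lattices of bars at $\pm45^\circ$ whose thickness decays exponentially with the height. Such tapering is the classical way to raise the frequency of a rod [18]. To keep the bars from bending with few holes, we add a light bracing made of trusses of trusses. Hierarchies of this kind have been used against buckling in [17].

### 4.1 The construction

**Definition 4.1** The parameters are an integer $J\ge0$, lengths $a=a_0>\dots>a_J$, and numbers $0<\sigma\le1/10$, $0<\delta\le1/2$ and $3/4\le q<1$. We require that $1/a$ be an integer, that the ratios $a_l/a_{l+1}$ be integers $\ge4$, and that $3a<W-1-b$. We set

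$$H_i=\sigma aq^{2i},\qquad r_*=\delta H_{1/a},\qquad\tau=\max\Big(\frac{a_0^2}{a_1},\dots,\frac{a_{J-1}^2}{a_J},\frac{a_J^2}{r_*}\Big).$$

Note that $\tau\ge a$.

◇ *Lattice.* Take the points $(ka,ia)$ with $k+i$ even and $0\le i\le1/a$. The horizontal and diagonal lines through them tile the strip $0\le x_2\le1$ with right isosceles triangles, whose legs have length $\ell=\sqrt2a$. Row $i$ lies between the heights $(i-1)a$ and $ia$.

◇ *Nodes, edges, cells.* Let $b'\ge b$ be minimal such that $(b',1)$ is a lattice point. The *nodes* are the lattice points with $|x_1|\le b'+1-x_2$. The *main edges* are the two legs that descend from each node above the ground. The *cells* are the closed triangles having a main edge as a side. The interior of their union is a simply connected Lipschitz polygon $P\subset D$.

◇ *Bracing.* Let $T$ be a cell of row $i$, and put $H=H_i$ and $r=\delta H_i$. Let $j\le J$ be the largest index with $a_j>r$. Start from $\mathcal T_0=\{T\}$. For $l<j$, divide each $\Delta\in\mathcal T_l$ into $(a_l/a_{l+1})^2$ congruent triangles similar to it. Those that touch $\partial\Delta$ are its *children*, and all the children form $\mathcal T_{l+1}$. Let $G$ be the union of the boundaries of the triangles of $\mathcal T_j$, and

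$$S_T=\{x\in T:\ \operatorname{dist}(x,G)<r,\ \text{ or } x\text{ is at distance less than }H\text{ from a main edge of }T\}.$$

A triangle of $\mathcal T_l$ has at most $6a_l/a_{l+1}$ children. They are connected through common sides and leave a central triangle uncovered. So $G$ contains the boundaries of the triangles of all levels, and the components of $T\setminus G$ are triangles.

Removing $S_T$ from such a component leaves a compact convex polygon, possibly empty or degenerate. We define $\Omega$ as $P$ minus those polygons that have nonempty interior. It is an admissible shape, equal to $\bigcup S_T$ up to a null set, and $\Gamma_D$ is a single segment.

In this Section, $C'$ denotes constants that may also depend on $J$ and $\delta$. There are at most $C/a^2$ cells, each with at most $C'a/a_J$ holes, so

$$N(\Omega)\le C'/(a\,a_J).\tag{7}$$

We use the following form of Korn's inequality (see [13]). If $Z$ has diameter at most $\Lambda\rho$ and is star-shaped with respect to a disc of radius $\rho/\Lambda$, then

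$$\min_{R\text{ rigid}}\|u-R\|_{L^2(Z)}\le C(\Lambda)\,\rho\,\|e(u)\|_{L^2(Z)}.\tag{8}$$

Fix $u\in H^1_D(\Omega)^2$ and write $e=e(u)$. For a node $v$ at height $ia$, put $H_v=H_i$ and $\Sigma_v=P\cap B(v,H_v/2)$. This set is a disc or a sector, of one of finitely many forms. It lies in $\Omega$, because every cell containing $v$ has a main edge ending at $v$. Choose a rigid motion $R_v$ with

$$\|u-R_v\|_{L^2(\Sigma_v)}\le CH_v\|e\|_{L^2(\Sigma_v)}.\tag{9}$$

On the ground we take $R_v=0$, which is allowed since $u$ vanishes on a radius of $\Sigma_v$. The *nodal displacement* is $Y_v=R_v(v)$.

### 4.2 Rigidity of a cell

**Lemma 4.2** *For each cell $T$ there is a rigid motion $R_T$ such that, for every node $v$ of $T$,*

$$\int_{S_T}|u-R_T|^2\le C'\tau^2\int_{S_T}|e|^2,\qquad Ha\,|R_T(v)-Y_v|^2\le C'\tau^2\int_{S_T\cup\Sigma_v}|e|^2.$$

**Proof** *Step 1: smoothing.* Let $z_T$ be the incentre of $T$, and put $y'=y+\frac r{4a}(z_T-y)$. For $y\in G$, the disc $\overline B(y',r/10)$ lies in the interior of $T_y:=T\cap B(y,r)\subset S_T$. Let $\tilde u$ be the convolution of $u$ with a radial mollifier of radius $r/10$. For $y$ near $G$, set

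$$U(y)=\tilde u(y')+\nabla\tilde u(y')(y-y').$$

The linear map $u\mapsto U$ preserves affine fields, and for $y\in G$

$$|\nabla^kU(y)|\le Cr^{-1-k}\|u\|_{L^2(T_y)},\qquad k=0,1,2.\tag{10}$$

Subtracting a rigid motion and using (8) on $T_y$, we get

$$|e(U)|+r|\nabla^2U|\le C\beta\ \text{ on }G,\qquad\text{where }\beta(y)=r^{-1}\|e\|_{L^2(T_y)}.$$

Since $G$ lies in a grid of mesh $a_j>r$, it has length at most $Cr$ in any disc of radius $r$. By Fubini's theorem,

$$r\int_G\beta^2\le C\int_{S_T}|e|^2.\tag{11}$$

*Step 2: the hierarchy.* For $\Delta\in\mathcal T_l$, put $\gamma(\Delta)=\int_{\partial\Delta}\beta^2$. These numbers sum to at most $2\int_G\beta^2$ on each level. Integrating $e(U)$ along a side of $\Delta$ shows that its elongation is at most $C\sqrt{a_l\gamma(\Delta)}$. A triangle is infinitesimally rigid, so there is a rigid motion $R_\Delta$ with

$$|U-R_\Delta|^2\le Ca_l\gamma(\Delta)\quad\text{at the vertices of }\Delta.\tag{12}$$

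This defines $R_T$ in particular.

Let $l<j$ and $n=a_l/a_{l+1}$. Let $\gamma^+(\Delta)\ge\gamma(\Delta)$ be the sum of $\gamma$ over the children of $\Delta$. If two children $\Delta',\Delta''$ share a side, then (12) bounds $R_{\Delta'}-R_{\Delta''}$ at both ends of that side. Hence

$$\sup_\Delta|R_{\Delta'}-R_{\Delta''}|^2\le Cn^2a_{l+1}\big(\gamma(\Delta')+\gamma(\Delta'')\big).$$

Any two children are joined by a chain of at most $6n$ children. We sum along the chain and use the Cauchy–Schwarz inequality. We then compare with $R_\Delta$ at the vertices of $\Delta$, using (12). For every child $\Delta'$ this gives

$$\sup_\Delta|R_{\Delta'}-R_\Delta|^2\le Cn^3a_{l+1}\gamma^+(\Delta)\le C\frac{\tau^2}{a_l}\gamma^+(\Delta).\tag{13}$$

For $\Delta\in\mathcal T_j$, (12) and the bound on $\nabla^2U$ give

$$\int_{\partial\Delta}|U-R_\Delta|^2\le C\big(a_j^2+a_j^4/r^2\big)\gamma(\Delta)\le C\tau^2\gamma(\Delta).\tag{14}$$

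Here $a_j^2/r\le\tau$, because either $r\ge a_{j+1}$, or $j=J$ and $r\ge r_*$.

The descendants in $\mathcal T_j$ of a triangle of $\mathcal T_l$ have total perimeter at most $C'a_l$. Write $U-R_T$ as a telescoping sum over the ancestors. From (13), (14) and (11) we obtain

$$r\int_G|U-R_T|^2\le C'\tau^2\int_{S_T}|e|^2.\tag{15}$$

*Step 3: return to $u$.* Cut the sides of the triangles of $\mathcal T_j$ into segments $s$ of length between $r$ and $2r$. Let $Z_s$ be the neighbourhood of $s$ in $T$, of radius $H$ if $s$ lies on a main edge and of radius $r$ otherwise. These convex sets have union $S_T$ and overlap at most $C'$ times.

Let $R_s$ be given by (8) on $Z_s$. By (10), $|U-R_s|\le C'\|e\|_{L^2(Z_s)}$ on $s$. Every rigid motion satisfies $\int_{Z_s}|R|^2\le C'r\int_s|R|^2$. Applying this to $R_s-R_T$ gives

$$\int_{Z_s}|u-R_T|^2\le C'r^2\int_{Z_s}|e|^2+C'r\int_s|U-R_T|^2 .$$

The first claim follows by summing over $s$ and using (15).

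Finally, (9) and (10) give $|U(v)-Y_v|\le C'\|e\|_{L^2(\Sigma_v)}$. Also, (12) and (11) give $ra|U(v)-R_T(v)|^2\le Ca^2\int_{S_T}|e|^2$. Since $H\le a\le\tau$, the second claim follows. □

### 4.3 The first eigenvalue of the lattice

**Proposition 4.3** *The shape of Section 4.1 satisfies*

$$\lambda_1(\Omega)^{-1/2}\le(1+C6^J\delta+C\sigma)(1+C\sqrt\sigma)\frac{2a}{\sqrt E\,(1-q)}+C'\tau .$$

**Proof** Let $X^2=\ell\sum_vH_v|Y_v|^2$. We bound $\|u\|_{L^2}$ by $X$, and then $X$ by the energy.

*Step 1: the mass.* Let $[v,v']$ be a main edge of $T$. The points of $T$ within distance $H$ of it lie in an $\ell\times H$ rectangle based on it. The function $|R_T|^2$ is convex, and the rotation of $R_T$ is at most $(|R_T(v)|+|R_T(v')|)/\ell$ in modulus. So the integral of $|R_T|^2$ over this rectangle is at most

$$(1+C\sigma)\tfrac12H\ell\big(|R_T(v)|^2+|R_T(v')|^2\big).$$

The part of $S_T$ outside these rectangles has area at most $C6^J\delta H\ell$. On it, $|R_T|^2\le C(|R_T(v)|^2+|R_T(v')|^2)$.

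Each main edge belongs to two cells. Each node $v$ belongs to at most four main edges, and these have $H\le H_v$. Lemma 4.2 and the triangle inequality therefore give

$$\|u\|_{L^2(\Omega)}\le2(1+C6^J\delta+C\sigma)X+C'\tau\|e\|_{L^2(\Omega)}.\tag{16}$$

*Step 2: the energy.* To a main edge $[v,v']$ with unit direction $\mathbf n$, attach the rectangle

$$\Pi=\{v+s\mathbf n+t\mathbf n^\perp:\ 2H<s<\ell-2H,\ |t|<H\}.$$

These rectangles are disjoint and lie in $\Omega$. Let $d$ be the mean of $u\cdot\mathbf n$ over the end piece $\{s>\ell-3H\}$ of $\Pi$, minus its mean over the end piece $\{s<3H\}$. Since $\partial_s(u\cdot\mathbf n)=e\mathbf n\cdot\mathbf n$ and $Ae:e\ge E(e\mathbf n\cdot\mathbf n)^2$, we have

$$\frac{2H}\ell d^2\le\frac1E\int_\Pi Ae:e .$$

In each adjacent cell, the points within distance $H$ of $[v,v']$ and within $4H$ of $v$ form a convex set. This set contains half of the end piece near $v$, and it shares a sector of radius $H/2$ with $\Sigma_v$. By (8) and (9), the mean of $u-R_v$ over that end piece is at most $C\|e\|_{L^2(\Omega\cap B(v,4H))}$ in norm. The mean of $R_v\cdot\mathbf n$ over it is exactly $Y_v\cdot\mathbf n$, by symmetry. The same holds at $v'$. Summing over the main edges,

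$$\Big(\sum\frac{2H}\ell\big((Y_{v'}-Y_v)\cdot\mathbf n\big)^2\Big)^{1/2}\le(1+C\sqrt\sigma)\sqrt{\mathcal E(u)/E}.\tag{17}$$

The main edges form straight chains issuing from the ground. Along one of them, let $y_i=Y_v\cdot\mathbf n$ at height $ia$, so that $y_0=0$. Since $q^i(y_i-y_{i-1})=q^iy_i-q\cdot q^{i-1}y_{i-1}$, the triangle inequality gives

$$\sum_iq^{2i}(y_i-y_{i-1})^2\ge(1-q)^2\sum_iq^{2i}y_i^2 .$$

Every node above the ground lies on two orthogonal chains, and $\ell^2=2a^2$. So the left side of (17) is at least $(1-q)X/a$. Inserting this in (16) proves the Proposition. □

### 4.4 Choice of the parameters

**Proposition 4.4** *Let $0<\varepsilon<1$. For all large $\nu$ there is an admissible shape with*

$$N(\Omega)\le\nu,\qquad\sqrt{\lambda_1(\Omega)}\ge(1-\varepsilon)\frac{\sqrt E}2\log\nu,\qquad\mathcal C_\Omega(f,0)\le\frac{\nu^2}{\log^4\nu}.$$

**Proof** Fix $J$ large, and then $\delta$ so that $6^J\delta$ is small. Set

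$$K=2^J-1,\quad p=\lfloor\nu^{1/(K+5)}\rfloor,\quad a_l=p^{-2^l-1},\quad\sigma=1/p,\quad q=p^{-Ka}.$$

These parameters satisfy Definition 4.1 for large $\nu$. They give

$$a=p^{-2},\qquad a_J=p^{-K-2},\qquad r_*=\delta p^{-2K-3},\qquad\tau=1/(\delta p).$$

By (7), $N(\Omega)\le C'p^{K+4}\le\nu$. Since $(1-q)/a\sim K\log p$, Proposition 4.3 gives

$$\liminf_{\nu\to\infty}\frac{\sqrt{\lambda_1}}{\log\nu}\ge\frac{\sqrt E}2\cdot\frac K{(K+5)(1+C6^J\delta)}.$$

This implies the second claim.

The segment $\Gamma$ is covered by the top sides of disjoint squares of side $r_*$ contained in $\Omega$. The trace and Korn inequalities on these squares, together with $\lambda_1\ge1$, give

$$\int_\Gamma|u|^2\le\frac C{r_*}\int_\Omega|u|^2+Cr_*\int_\Omega|e(u)|^2\le\frac C{r_*}\mathcal E(u).$$

Hence $\mathcal C_\Omega(f,0)\le C/r_*\le C'\nu^{(2K+3)/(K+5)}$, and the exponent is less than $2$. □

## 5 Proof of the main results

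**Proof of Theorem 2.3** For (i), scale so that $L=1$, and take $x_0\in\overline\Omega$ at distance $1$ from $\Gamma_D$. We may assume $\lambda_1\ge1$. For $\varepsilon<1/10$, Proposition 3.3 with $\rho=\varepsilon$ and Proposition 3.1 give

$$1\le\lambda_1\le C_\varepsilon\big(N(\Omega)+1\big)^4\exp\big(-8(1-8\varepsilon)\sqrt{\lambda_1/E}\big).$$

Taking logarithms and renaming $\varepsilon$ proves (i). Admissible shapes have $L\ge1$, so (ii) follows from (i) and Proposition 4.4. □

**Proof of Theorem 2.4** Let $\nu=\min(m,N)$. Since $m^2/\log^2\nu\to\infty$, the bounded term $\eta|\Omega|$ is negligible. The shape of Proposition 4.4 belongs to $\mathcal U_N$, and Lemma 2.2 gives

$$\mathcal J_m(\Omega)^{1/2}\le\frac m{\log^2\nu}+\frac{2m}{(1-\varepsilon)\sqrt E\log\nu}.$$

This is the upper bound.

For the lower bound it is enough to consider $\Omega\in\mathcal U_N$ with $\mathcal J_m(\Omega)\le m^2$. Let $x_0$ lie in the support of $f$, and let $\varepsilon<1/10$. Fix a smooth field $\psi$ supported in $B(x_0,\varepsilon)$ with $\int_\Gamma f\cdot\psi=1$. By Proposition 3.1,

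$$m^2\ge\mathcal C_\Omega(f,0)\ge\frac1{\mathcal E(\psi)}\ge\frac{c_\varepsilon}{|\Omega\cap B(x_0,\varepsilon)|}\ge c_\varepsilon\exp\big(4(1-8\varepsilon)\sqrt{\lambda_1/E}\big).$$

Combining this with Theorem 2.3 (i), we get

$$\sqrt{\lambda_1}\le\frac{\sqrt E}{2(1-8\varepsilon)}\log\nu+C_\varepsilon .$$

Since $\mathcal J_m\ge m^2/\lambda_1$ and $\varepsilon$ is arbitrary, the lower bound follows. □

**Proof of Corollary 2.5** Let $0<s<1$ and $N=\lfloor m^s\rfloor$. By Theorem 2.4, the ratio of the infima over $\mathcal U_N$ and over $\mathcal U_\infty$ tends to $s^{-2}$. For large $m$ we thus have $N_\Theta(m)\le m^s$ if $s^{-2}<\Theta$, and $N_\Theta(m)>m^s$ if $s^{-2}>\Theta$. □

## 6 Conclusion

In plane elasticity, the topology of a shape limits its robustness, whatever the amount of material. For a wide box and perturbations acting everywhere, we found the exact leading order of this limit. A minimizing sequence whose relative error vanishes as $m\to\infty$ needs at least $m^{1-o(1)}$ holes. A method that does not create holes therefore misses the optimum by an unbounded factor as $m$ grows, if its initialization is kept fixed.

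Two questions are left open. The first is the sharp constant in a narrow box, where our lower bound on $\mathcal J_m$ still holds but our lattice does not fit. The second is to find a measure of complexity that replaces the number of holes in three dimensions, in view of Appendix B.

## 7 Appendices

### A: No bound for the Laplacian

Let $\Omega_k=\{0<x_2<1,\ |x_1|<e^{-2kx_2}/(2k)\}$, with $\Gamma_D$ its base. It has no holes, and $L\ge1$. The field $F=(-2kx_1,1)$ is tangent to the lateral sides, with $|F|^2\le2$ and $\operatorname{div}F=-2k$. For a scalar $u$ vanishing on $\Gamma_D$ we have $\int_{\Omega_k}\operatorname{div}(u^2F)\ge0$, whence $k\|u\|_{L^2}\le\sqrt2\|\nabla u\|_{L^2}$. The first mixed eigenvalue of the Laplacian is thus at least $k^2/2$.

### B: No bound in three dimensions

**Proposition 7.1** *There are Lipschitz polyhedra in $\mathbb R^3$, homeomorphic to a ball, clamped on one face in the plane $x_2=0$ and reaching the plane $x_2=1$, whose first elastic eigenvalue is arbitrarily large.*

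**Proof** Fix $k\ge1$. In Definition 4.1 take $J=0$, $\sigma=1/10$, $\delta=1/2$ and $q=e^{-ka}$. Then $r_*=ae^{-2k}/20$, and $\tau\to0$ as $a\to0$. For small $a$, Proposition 4.3 gives

$$\|w\|_{L^2(\Omega)}\le\frac Ck\|e(w)\|_{L^2(\Omega)}\quad\text{for all }w\in H^1_D(\Omega)^2.\tag{18}$$

Let $\widehat\Omega=\big(\Omega\times(0,1/k)\big)\cup\big(P\times(0,a)\big)$. This is a prism with disjoint blind pits, so it is homeomorphic to a ball. Let $u\in H^1(\widehat\Omega)^3$ vanish on $x_2=0$, put $e=e(u)$, and let $\|\cdot\|$ be the norm of $L^2(\Omega\times(0,1/k))$.

Applying (18) on each slice gives $\|(u_1,u_2)\|\le Ck^{-1}\|e\|$. Take $\varphi\in C_c^\infty(0,1/k)$ with integral $1$, $|\varphi|\le Ck$ and $|\varphi'|\le Ck^2$, and put $\bar u=\int\varphi u_3\,dx_3$. For $i=1,2$,

$$\partial_i\bar u=\int(2\varphi e_{i3}+\varphi'u_i)\,dx_3,$$

so $\|\nabla\bar u\|\le C\|e\|$. We apply (18) to $(\bar u,0)$ and use $\|u_3-\bar u\|\le Ck^{-1}\|e_{33}\|$. This gives $\|u\|\le Ck^{-1}\|e\|$.

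It remains to control $u$ on $P\times(0,a)$. For a cell $T$, let $F_T\subset S_T$ be the set of its points within distance $r_*$ of $\partial T$. By scaling, every affine field $R$ satisfies, for $M\ge1$,

$$\int_{T\times(0,a)}|R|^2\le\frac{C_k}M\int_{F_T\times(0,Ma)}|R|^2 .$$

Fix $M\ge\max(2,C_k)$, and take $a<1/(kM)$. The block $Z_T=\big(T\times(0,a)\big)\cup\big(F_T\times(0,Ma)\big)$ is a copy, scaled by $a$, of a Lipschitz domain that depends only on $k$. Korn's inequality on this block yields

$$\|u\|_{L^2(T\times(0,a))}\le\|u\|_{L^2(F_T\times(0,Ma))}+C_k'\,a\,\|e\|_{L^2(Z_T)}.$$

Summing the squares over $T$ and taking $a$ small, we obtain $\|u\|_{L^2(\widehat\Omega)}\le Ck^{-1}\|e\|_{L^2(\widehat\Omega)}$ with $C$ independent of $k$. □
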